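# A short proof of the fast-switching criterion for synchronization in directed higher-order networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Segnou, Carletti and Ghosh recently showed that a periodically switching, balanced, directed hypergraph inherits uniform exponential stability of synchronization from its time average. Their theorem requires fast enough switching and a coupling Jacobian that is bounded together with its time derivative. We prove it by differentiating one product and applying Gronwall's inequality. No Schur decomposition, Lyapunov function, series expansion, inverse change of variables or subdivision of the time axis is used. The same lines treat the full linearization, whose stability gives local stability of the nonlinear system, and the transverse linearization. For the latter we assume, as the original proof does, that the Jacobian of the isolated dynamics is bounded along the synchronous solution. Balance is not needed, and a sufficient switching speed follows explicitly from the decay constants of the averaged system. We apply the bound to Stuart–Landau oscillators on a hypergraph alternating between two configurations.

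## I. Introduction

Identical dynamical units that interact through a network can settle on a common trajectory. The local stability of this state is usually decided by linearizing about it, as in the Master Stability Function approach [1,2]. The approach has been extended to directed hypergraphs, in which groups of units act jointly on other units [3].

When the connections change in time [4], it is natural to ask whether rapid changes can be replaced by their average. Stilwell, Bollt and Roberson proved this for networks with linear coupling [5]. Segnou, Carletti and Ghosh extended the result to balanced directed hypergraphs with nonlinear coupling [6, Theorem 1], where the fast Laplacian multiplies a time-dependent Jacobian. Both proofs isolate the transverse modes by a Schur decomposition and invoke a converse Lyapunov theorem. They then compare two Peano–Baker series, show that the Lyapunov function decreases over a short period, and iterate.

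General averaging theory offers other routes, including a Lyapunov approach to partial averaging [7]. Two classical methods are shorter. The first makes a near-identity change of variables, built from a primitive of the oscillating coefficient [8]; see [9] for networks and [10] for slow-fast linear systems. One must invert this change for small periods, apply a perturbation theorem to the new equation, and transform back.

The second method, which is the closest to ours, is Coppel's treatment of perturbations with small integrals [11]. He integrates by parts in the variation-of-constants formula, using a primitive of the whole perturbation that vanishes at the final time. This primitive is assumed small only on bounded time windows, so the estimates must be chained from window to window. To use his result here, one must also verify the smallness of the integrals, choose a long window, and then choose a short period.

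Our argument takes one idea from each of these two methods, and we claim neither idea as new. We integrate only the Laplacian, so the primitive is small on the whole time axis and no windows are needed. We make the primitive vanish at the final time, so nothing has to be inverted. This primitive also annihilates the uniform vector, so no transverse coordinates are needed. What remains is a single identity, valid for every switching period.

The identity also gives an explicit sufficient threshold for the period, an estimate asked for in the conclusion of [6]. Computable bounds in other fast-switching settings appear in [5,12,13].

## II. The general framework

We use the model of [6]. There are $N$ units with states $\boldsymbol x_\ell\in\mathbb R^n$. Each hyperedge has one head node $\ell$ and $d$ tail nodes $j_1,\dots,j_d$, and

$$
\dot{\boldsymbol x}_\ell=\mathbf f(\boldsymbol x_\ell)+\mu\sum_{j_1,\dots,j_d}A_{\ell j_1\cdots j_d}(t/\varepsilon)\,\big[\mathbf h(\boldsymbol x_{j_1},\dots,\boldsymbol x_{j_d})-\mathbf h(\boldsymbol x_\ell,\dots,\boldsymbol x_\ell)\big].\tag{1}
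$$

The maps $\mathbf f$ and $\mathbf h$ are $C^1$. The adjacency tensor is bounded, measurable, $T$-periodic and symmetric in its tail indices. Since it may jump, solutions are absolutely continuous and differential identities hold almost everywhere. The generalized Laplacian is

$$
\mathbf L_{\ell j}=\sum_{j_2,\dots,j_d}A_{\ell j j_2\cdots j_d}-\delta_{\ell j}\sum_{j_1,\dots,j_d}A_{\ell j_1\cdots j_d},
$$

and $\langle\mathbf L\rangle$ is its mean over a period. Both matrices annihilate $\mathbf u=(1,\dots,1)^\top/\sqrt N$. The balance condition of [6], namely $\mathbf u^\top\mathbf L=0$, will not be used.

Let $\boldsymbol x_s(t)$, $t\ge0$, solve $\dot{\boldsymbol x}_s=\mathbf f(\boldsymbol x_s)$. Placing every unit on this trajectory gives the synchronous solution of (1). Define

$$
\mathbf J_0(t)=D\mathbf f(\boldsymbol x_s(t)),\qquad \mathbf B(t)=\mu\sum_{k=1}^d D_k\mathbf h(\boldsymbol x_s(t),\dots,\boldsymbol x_s(t)),
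$$

so that $\mathbf B$ is $\mu$ times the coupling Jacobian of [6]. By the tail symmetry, differentiating $\mathbf h$ in any of its $d$ arguments produces the same contraction of the tensor. The deviation $\mathbf X=(\boldsymbol x_\ell-\boldsymbol x_s)_{\ell=1}^N$ therefore has the linearized equation

$$
\dot{\mathbf X}=\mathbf M_\varepsilon(t)\mathbf X,\qquad \mathbf M_\varepsilon(t)=\mathbf I_N\otimes\mathbf J_0(t)+\mathbf L(t/\varepsilon)\otimes\mathbf B(t).\tag{2}
$$

We write the exact equation (1) as $\dot{\mathbf X}=\mathbf M_\varepsilon\mathbf X+\boldsymbol\rho(t,\mathbf X)$. The averaged linearization has the matrix

$$
\mathbf M(t)=\mathbf I_N\otimes\mathbf J_0(t)+\langle\mathbf L\rangle\otimes\mathbf B(t).
$$

Its transition matrix $\boldsymbol\Phi$ satisfies $\boldsymbol\Phi(t,t)=\mathbf I$ and $\partial_r\boldsymbol\Phi(t,r)=-\boldsymbol\Phi(t,r)\mathbf M(r)$.

The theorem of [6] is stated for the full linearization, while its proof and applications concern the transverse modes. To cover both, let $\|\cdot\|$ be the Euclidean norm or the associated operator norm, and put

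$$
\|\mathbf X\|_P=\|(\mathbf P\otimes\mathbf I_n)\mathbf X\|,\qquad 
\mathbf P=\begin{cases}\mathbf I_N&\text{(full case)},\\ \mathbf I_N-\mathbf u\mathbf u^\top&\text{(transverse case)}.\end{cases}
$$

In the transverse case this seminorm is the distance to the synchronization manifold, and it equals the norm of the transverse component used in [6]. In either case $\mathbf S\mathbf u=0$ implies $\mathbf S=\mathbf S\mathbf P$. Hence, for any $n\times n$ matrix $\mathbf J$,

$$
\|(\mathbf S\otimes\mathbf J)\mathbf X\|_P\le\|\mathbf S\|\,\|\mathbf J\|\,\|\mathbf X\|_P\qquad\text{if }\mathbf S\mathbf u=0.\tag{3}
$$

Uniform exponential stability of the averaged linearization, full or transverse, means that for some $K\ge1$ and $\lambda>0$,

$$
\|\boldsymbol\Phi(t,t_0)\mathbf X\|_P\le Ke^{-\lambda(t-t_0)}\|\mathbf X\|_P\qquad\text{for all }\mathbf X\text{ and }t\ge t_0\ge0.\tag{4}
$$

The next lemma records two routine facts about linearization. Neither involves averaging, and both are checked in Appendix A.

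**Lemma 1.**

*(a) In the full case, (4) implies that $\boldsymbol x_s(t)$ converges as $t\to\infty$. In particular, $\boldsymbol x_s$ and $\mathbf J_0$ are bounded.*

*(b) In either case, if $\boldsymbol x_s$ is bounded, then for each $\eta>0$ there is $\delta>0$ such that $\|\boldsymbol\rho(t,\mathbf X)\|_P\le\eta\|\mathbf X\|_P$ for all $t\ge0$ and $\|\mathbf X\|\le\delta$.*

By (a), sustained oscillations belong to the transverse case. There we assume that $\mathbf J_0$ is bounded. This holds along every bounded trajectory, and the proof in [6] also requires it, through the constant $\alpha$ of its Appendix A.

Our estimate involves the constants

$$
b=\sup\|\mathbf B\|,\qquad \kappa=\sup_{\tau_1,\tau_2}\Big\|\int_{\tau_1}^{\tau_2}\big(\mathbf L(\tau)-\langle\mathbf L\rangle\big)\,d\tau\Big\|,
$$

$$
c=\kappa\Big(\sup\|\mathbf J_0\mathbf B-\mathbf B\mathbf J_0-\dot{\mathbf B}\|+2b^2\sup\|\mathbf L\|\Big).
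$$

Whole periods contribute nothing to the integral, so $\kappa\le2T\sup\|\mathbf L\|$. We set

$$
K_\varepsilon=K(1+\varepsilon\kappa b),\qquad\lambda_\varepsilon=\lambda-\varepsilon cK,\qquad\varepsilon^*=\frac{\lambda}{cK},
$$

with $\varepsilon^*=\infty$ if $c=0$.

**Theorem 1.** *Assume (4), and let $\mathbf B$ be $C^1$ with $\mathbf B$ and $\dot{\mathbf B}$ bounded. In the transverse case, assume also that $\mathbf J_0$ is bounded. Then $\varepsilon^*>0$ and the following hold.*

*(i) For every $\varepsilon>0$, every solution of (2) satisfies*

$$
\|\mathbf X(t)\|_P\le K_\varepsilon e^{-\lambda_\varepsilon(t-t_0)}\|\mathbf X(t_0)\|_P,\qquad t\ge t_0\ge0.\tag{5}
$$

*Thus, for $\varepsilon<\varepsilon^*$, system (2) is uniformly exponentially stable in the same sense as its average.*

*(ii) Let $\boldsymbol x_s$ be bounded, which is automatic in the full case. Let $0<\varepsilon<\varepsilon^*$ and $0<\nu<\lambda_\varepsilon$. There is $\delta>0$, independent of $t_0$, such that solutions of the nonlinear system (1) satisfy (5) with $\nu$ in place of $\lambda_\varepsilon$, as long as $\|\mathbf X\|\le\delta$ on $[t_0,t]$. In the full case the estimate holds for all $t\ge t_0$ if $\|\mathbf X(t_0)\|<\delta/K_\varepsilon$, so the synchronous solution of (1) is locally uniformly exponentially stable.*

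*Proof.* In both cases $\mathbf J_0$ is bounded, by hypothesis or by Lemma 1(a). Hence $c<\infty$ and $\varepsilon^*>0$.

(i) Fix $t\ge t_0$ and define

$$
\mathbf F(r)=\int_t^r\big(\mathbf L(\tau/\varepsilon)-\langle\mathbf L\rangle\big)\,d\tau,\qquad\mathbf G(r)=\mathbf F(r)\otimes\mathbf B(r).
$$

Then $\|\mathbf F\|\le\varepsilon\kappa$, $\mathbf F\mathbf u=0$, $\mathbf G(t)=0$ and $\dot{\mathbf G}=\mathbf M_\varepsilon-\mathbf M+\mathbf F\otimes\dot{\mathbf B}$. The product rule gives

$$
\frac{d}{dr}\Big[\boldsymbol\Phi(t,r)\big(\mathbf I-\mathbf G(r)\big)\mathbf X(r)\Big]=\boldsymbol\Phi(t,r)\,\mathbf R(r)\,\mathbf X(r),\tag{6}
$$

where

$$
\begin{aligned}
\mathbf R&=-\mathbf M(\mathbf I-\mathbf G)-\dot{\mathbf G}+(\mathbf I-\mathbf G)\mathbf M_\varepsilon\\
&=\mathbf F\otimes(\mathbf J_0\mathbf B-\mathbf B\mathbf J_0-\dot{\mathbf B})+\big(\langle\mathbf L\rangle\mathbf F-\mathbf F\,\mathbf L(r/\varepsilon)\big)\otimes\mathbf B^2 .
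\end{aligned}
$$

By (3), $\|\mathbf G\mathbf X\|_P\le\varepsilon\kappa b\|\mathbf X\|_P$ and $\|\mathbf R\mathbf X\|_P\le\varepsilon c\|\mathbf X\|_P$. At $r=t$ the bracket in (6) equals $\mathbf X(t)$. Integrating (6) over $[t_0,t]$ and using (4), we get

$$
\|\mathbf X(t)\|_P\le K_\varepsilon e^{-\lambda(t-t_0)}\|\mathbf X(t_0)\|_P+\varepsilon cK\int_{t_0}^te^{-\lambda(t-r)}\|\mathbf X(r)\|_P\,dr.\tag{7}
$$

The constants do not depend on $t$. So $y(t)=e^{\lambda(t-t_0)}\|\mathbf X(t)\|_P$ obeys $y(t)\le K_\varepsilon y(t_0)+\varepsilon cK\int_{t_0}^ty$ for all $t\ge t_0$. Gronwall's inequality gives $y(t)\le K_\varepsilon y(t_0)e^{\varepsilon cK(t-t_0)}$, which is (5).

(ii) Take $\delta$ from Lemma 1(b) with $\eta=(\lambda_\varepsilon-\nu)/K_\varepsilon$. For a solution of (1), the right side of (6) gains the term $\boldsymbol\Phi(\mathbf I-\mathbf G)\boldsymbol\rho$. While $\|\mathbf X\|\le\delta$, this replaces $\varepsilon cK$ in (7) by $\varepsilon cK+K_\varepsilon\eta=\lambda-\nu$, and the rate in (5) becomes $\nu$. In the full case, $\|\mathbf X(t_0)\|<\delta/K_\varepsilon$ then gives $\|\mathbf X(t)\|\le K_\varepsilon\|\mathbf X(t_0)\|<\delta$. The norm never reaches $\delta$, so the solution exists and satisfies the estimate for all $t\ge t_0$. ∎

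Part (i) alone replaces both the Schur reduction and the averaging lemma of [6]. Part (ii) supplies the passage to the nonlinear system, which is left implicit there.

## III. Application to Stuart–Landau oscillators

This section evaluates the threshold for the example of [6]. It is not needed for the proof of Theorem 1.

### A. The model

Identify $\mathbb R^2$ with $\mathbb C$ and take

$$
\mathbf f(w)=\sigma w-\beta|w|^2w,\qquad\mathbf h(w_1,\dots,w_d)=\prod_{k=1}^dw_k^{a_k}\bar w_k^{\,b_k},
$$

with $\sigma_\Re,\beta_\Re>0$ and nonnegative integers $a_k,b_k$. The strength $\mu$ may be complex, since it can be absorbed into $\mathbf h$. The synchronous trajectory is the limit cycle $We^{i\omega t}$, where $W^2=\sigma_\Re/\beta_\Re$ and $\omega=\sigma_\Im-\beta_\Im W^2$. Put $\alpha=\sum_k(a_k+b_k)$ and $\gamma=\sum_k(a_k-b_k)$.

Write $w_\ell=We^{i\omega t}(1+\xi_\ell+i\theta_\ell)$ with $\xi_\ell,\theta_\ell$ real. This rotating frame multiplies $\|\cdot\|$ and $\|\cdot\|_P$ by the same constant, so the proof of Theorem 1 applies in it unchanged. The two Jacobians become the real-linear maps

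$$
\mathbf J_0:\ \xi+i\theta\mapsto-2\beta W^2\xi,\qquad
\mathbf B(t):\ \xi+i\theta\mapsto\mu W^{\alpha-1}e^{i(\gamma-1)\omega t}(\alpha\xi+i\gamma\theta).
$$

Since $|\gamma|\le\alpha$, we have

$$
b=\alpha|\mu|W^{\alpha-1},\qquad\|\mathbf J_0\|=2|\beta|W^2,\qquad\|\dot{\mathbf B}\|=|(\gamma-1)\omega|\,b.
$$

### B. Switching between two configurations

Let the Laplacian equal $\mathbf L_1$ for the first fraction $\zeta$ of each period and $\mathbf L_2$ for the rest. A primitive of $\mathbf L-\langle\mathbf L\rangle$ is $\mathbf L_1-\mathbf L_2$ times a triangular wave of height $T\zeta(1-\zeta)$. Hence $\kappa=T\zeta(1-\zeta)\|\mathbf L_1-\mathbf L_2\|$.

Suppose that the averaged hypergraph satisfies (4) in the transverse case. By Theorem 1(i), the transverse perturbations of the linearized switching system decay exponentially whenever

$$
\varepsilon T\,\zeta(1-\zeta)\,\|\mathbf L_1-\mathbf L_2\|\;b\,\Big(4|\beta|W^2+|(\gamma-1)\omega|+2b\max_{k=1,2}\|\mathbf L_k\|\Big)<\frac\lambda K.\tag{8}
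$$

This covers both resonant ($\gamma=1$) and non-resonant coupling. Neither configuration has to be balanced or stable on its own.

Appendix B shows that, under (8), solutions starting close enough to the synchronous cycle never leave the neighborhood required in Theorem 1(ii). These solutions of the nonlinear system therefore synchronize exponentially.

## IV. Conclusion

The fast-switching criterion of [6] follows from identity (6) and Gronwall's inequality. The estimate uses only three properties of the Laplacian: it is bounded, its rows sum to zero, and its deviation from the mean has a bounded primitive. For the linearized system, the guaranteed decay rate falls short of the averaged rate $\lambda$ by $\varepsilon cK$.

The threshold $\varepsilon^*$ is sufficient, and we do not claim that it is sharp. Locating the period at which synchronization is actually lost requires more information than the norms that enter $c$.

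## Appendix A: Proof of Lemma 1

(a) We have $\ddot{\boldsymbol x}_s=\mathbf J_0\dot{\boldsymbol x}_s$ and $\langle\mathbf L\rangle\mathbf u=0$. Hence $\mathbf u\otimes\dot{\boldsymbol x}_s$ solves the averaged linearization. By (4), $\|\dot{\boldsymbol x}_s(t)\|\le Ke^{-\lambda t}\|\dot{\boldsymbol x}_s(0)\|$. This is integrable, so $\boldsymbol x_s$ converges, and $\mathbf J_0$ is bounded because $D\mathbf f$ is continuous.

(b) The matrix $D_{\mathbf X}\boldsymbol\rho(t,\mathbf X)$ is the difference between the Jacobians of (1) at the perturbed and the synchronous states. The weights and $\boldsymbol x_s$ are bounded, and $D\mathbf f$ and $D\mathbf h$ are uniformly continuous on compact sets. So there is $\delta>0$ such that $\|D_{\mathbf X}\boldsymbol\rho\|\le\eta$ on the ball $\|\mathbf X\|\le\delta$, for all $t$.

For $\mathbf X$ in this ball, the point $\mathbf X_\parallel=\mathbf X-(\mathbf P\otimes\mathbf I_n)\mathbf X$ also lies in the ball. In the full case $\mathbf X_\parallel=0$ and $\boldsymbol\rho(t,0)=0$. In the transverse case all $N$ components of $\mathbf X_\parallel$ agree. The coupling and its linearization then vanish, so all components of $\boldsymbol\rho(t,\mathbf X_\parallel)$ agree as well. In both cases $\|\boldsymbol\rho(t,\mathbf X_\parallel)\|_P=0$, and the mean value inequality gives

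$$
\|\boldsymbol\rho(t,\mathbf X)\|_P\le\|\boldsymbol\rho(t,\mathbf X)-\boldsymbol\rho(t,\mathbf X_\parallel)\|\le\eta\|\mathbf X-\mathbf X_\parallel\|=\eta\|\mathbf X\|_P.\qquad∎
$$

## Appendix B: Nonlinear perturbations of the Stuart–Landau cycle

Let $\varphi_t$ be the flow of one isolated oscillator. In polar coordinates $w=pe^{i\vartheta}$ it is given by

$$
\dot p=\sigma_\Re p-\beta_\Re p^3,\qquad\dot\vartheta=\sigma_\Im-\beta_\Im p^2.
$$

The annulus $|p-W|\le W/4$ is forward invariant, and on it $\sigma_\Re-3\beta_\Re p^2\le-\tfrac{11}{16}\sigma_\Re$. Thus $\partial p(t)/\partial p(0)$ decays exponentially and $\partial\vartheta(t)/\partial p(0)$ stays bounded. It follows that $\|D\varphi_t\|\le C$ on the annulus, with one constant $C\ge1$ for all $t\ge0$.

Assume (4) in the transverse case and (8). Take $\nu$ and $\delta\le W/4$ as in Theorem 1(ii), with $\mathbf X=(w_\ell-We^{i\omega t})_\ell$. The coupling term is Lipschitz on bounded sets and vanishes on the synchronization manifold. Hence $|\dot w_\ell-\mathbf f(w_\ell)|\le C'\|\mathbf X\|_P$ while $\|\mathbf X\|\le\delta$. Integrate

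$$
\frac d{dr}\,\varphi_{t-r}(w_\ell(r))=D\varphi_{t-r}(w_\ell(r))\,\big[\dot w_\ell(r)-\mathbf f(w_\ell(r))\big]
$$

over $[t_0,t]$, and note that $|\varphi_{t-t_0}(w_\ell(t_0))-We^{i\omega t}|\le C\|\mathbf X(t_0)\|$. Together with Theorem 1(ii), this yields

$$
|w_\ell(t)-We^{i\omega t}|\le C\|\mathbf X(t_0)\|+CC'\int_{t_0}^t\|\mathbf X(r)\|_P\,dr\le C\Big(1+\frac{C'K_\varepsilon}{\nu}\Big)\|\mathbf X(t_0)\|.
$$

If $\|\mathbf X(t_0)\|$ is small enough, $\|\mathbf X\|$ therefore never reaches $\delta$. The distance to the synchronization manifold then decays at rate $\nu$ for all $t\ge t_0$.
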